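# A SHARP LOWER BOUND FOR RESIDUAL LINE SEARCHES IN A SEMISMOOTH NEWTON METHOD FOR ELLIPTIC OPTIMAL CONTROL WITH SMALL TIKHONOV PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations of the damped semismooth Newton method, in function space, for box-constrained linear-quadratic elliptic control on smooth domains of dimension at most three, as the Tikhonov parameter $\lambda$ tends to zero. Let the initial adjoint state belong to $H^3$, have a nondegenerate zero set, and satisfy a non-stationarity condition on that set. We prove that every choice of step sizes in $(0,1]$ that keeps the residual bounded uniformly in $\lambda$ needs at least $c/\lambda$ steps to reach a fixed tolerance. If in addition the initial adjoint state nearly solves the limit problem $\lambda=0$, the order $1/\lambda$ is attained, and the Armijo rule attains it up to a factor $\ln^2(1/\lambda)$. From the same points the undamped method needs only $O(\ln\ln(1/\lambda))$ steps. The lower bound extends to a cubic state equation with small initial state and, for a class of data, to the starting point zero.

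## 1. Introduction

We ask how many damped semismooth Newton steps are needed to solve

$$\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\lambda2\|u\|_{L^2}^2\quad\text{s.t.}\quad Ay=u,\quad a\le u\le b\ \text{ a.e. in }\Omega \tag{P}$$

when $\lambda>0$ is small. Throughout, $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded domain with smooth boundary, $A=-\Delta+c_A:H_0^1\to H^{-1}$ with a constant $c_A\ge0$, $y_d\in H^1(\Omega)$, and $a<b$ are real numbers. Put $P_\lambda(w):=\max\{a,\min\{w/\lambda,b\}\}$. The optimality system for $z=(y,u,w)\in Z:=H_0^1\times L^2\times H_0^1$ is

$$f(z)=\begin{bmatrix}f_1(z)\\ \Pi(z)\\ f_3(z)\end{bmatrix}:=\begin{bmatrix}y-y_d+Aw\\ u-P_\lambda(w)\\ Ay-u\end{bmatrix}=0\quad\text{in }Z^*. \tag{1}$$

It has a unique solution $\bar z_\lambda=(\bar y_\lambda,\bar u_\lambda,\bar w_\lambda)$.

For fixed $\lambda$, local superlinear convergence and mesh independence of semismooth Newton methods are established in [5, 6, 9]. Gerdts, Horn and Kimmerle [4] globalize the method by an Armijo line search for the merit function $\Theta:=\frac12\|f\|_{Z^*}^2$. Under assumptions on the Newton matrices they show that the step size eventually equals one if the iterates accumulate at a zero [4, Th. 3.5]. They give no bound on the length of the damped phase, which takes 17 of the 21 iterations in their control-constrained experiment. Globalizations based on a dual objective are due to Hinze and Vierling [7] and D. Wachsmuth [10]. For $\lambda=0$, D. and G. Wachsmuth [11] obtain local superlinear convergence by differentiating the signum function as a map into a dual Sobolev space.

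It is an old observation that monotonicity of the residual may force short Newton steps on ill-conditioned problems, see [1, 2]. For nonsmooth Newton methods, the closest lower bounds known to us concern the dimension of a linear complementarity problem [3] and the mesh size of an obstacle problem [8]. We know of no earlier lower bound in terms of $\lambda$ for line searches applied to (P).

Our main result is Theorem 3.3. For starting points with a nondegenerate, non-stationary switching set (Assumption 3.1) and arbitrary step sizes in $(0,1]$, reaching a fixed tolerance in $k$ steps requires

$$k\,\Big(1+\max_{j\le k}\Theta(z_j)\Big)\ \ge\ \frac c\lambda .$$

Thus neither tuning the Armijo parameters nor using an exact or nonmonotone search within the initial level set reduces the count below order $1/\lambda$. Theorem 4.2 shows that this is sharp near a nondegenerate solution of the limit problem, and that the line search is what causes the cost there. All statements concern the undiscretized method.

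Section 2 introduces the method and derives estimates that are uniform in $\lambda$. The lower bound is proved in Section 3 and the upper bounds in Section 4. Section 5 treats bang-bang problems, the starting point zero, and the semilinear state equation used in [4].

## 2. Semismooth Newton method

We write $(\cdot,\cdot)$ for the $L^2$ inner product and $\|\cdot\|_q$ for the $L^q$ norm. We fix $R\ge\max\{|a|,|b|\}$ and set

$$S:=A^{-1},\qquad V:=H^2\cap H_0^1,\quad \|v\|_V:=\|Av\|_2,\qquad X:=H^3\cap H_0^1 .$$

We use the following standard facts.

- The operator $S$ is bounded from $L^2$ to $V$, from $H^1$ to $X$, from $W^{-1,4}$ to $W_0^{1,4}$, and from $L^1$ to $L^2$. In particular, $S^2:H^{-1}\to X$ is bounded.
- Since $n\le3$, we have $H^1\subset L^4$, $H^2\subset W^{1,4}\subset C(\bar\Omega)$ and $H^3\subset C^1(\bar\Omega)$.
- $H^2$ and $W^{1,4}$ are algebras, and multiplication $W^{1,4}\times H^1\to H^1$ is bounded.

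Let $I_\lambda(w):=\{\lambda a<w<\lambda b\}$ be the inactive set and $m_w:=\lambda^{-1}\chi_{I_\lambda(w)}$. The Newton matrix is

$$M(z)s:=(s_y+As_w,\ s_u-m_ws_w,\ As_y-s_u),\qquad s=(s_y,s_u,s_w).$$

We thus select the derivative zero at the kinks of $P_\lambda$. This choice will matter only for the first step from $z_0=0$ in Section 5.

**Algorithm 2.1** (Damped semismooth Newton method).

(i) Take $z_0\in Z$ and $k=0$.

(ii) Solve $M(z_k)s_k=-f(z_k)$.

(iii) Select $\alpha_k\in(0,1]$.

(iv) Put $z_{k+1}=z_k+\alpha_ks_k$, increase $k$, and return to (ii).

The *Armijo rule* with parameters $\beta\in(0,1)$ and $\sigma\in(0,1/2)$ selects the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $\Theta(z_k+\alpha s_k)\le(1-2\sigma\alpha)\Theta(z_k)$. This gives [4, Algorithm 3.3].

Eliminating $s_y$ and $s_u$ from the Newton equation leaves $T_ws_w=-G_\lambda(w)$, where $T_wv:=v+S^2(m_wv)$ and

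$$G_\lambda(w):=w-Sy_d+S^2P_\lambda(w)=Sf_1(z)-S^2\big(\Pi(z)+f_3(z)\big). \tag{2}$$

If $0\le m\le1/\lambda$ and $v+S^2(mv)=h$, testing with $mv$ yields $\|\sqrt m\,v\|_2\le\|\sqrt m\,h\|_2$. By the Fredholm alternative, $I+S^2m$ is invertible on $H_0^1$, with a bound independent of $m$ for fixed $\lambda$. The same follows for the Newton matrix built with $m$. With $d_\lambda(w):=-T_w^{-1}G_\lambda(w)$ and $d_k:=d_\lambda(w_k)$, the iterates satisfy

$$w_{k+1}=w_k+\alpha_kd_k,\qquad u_{k+1}=(1-\alpha_k)u_k+\alpha_k\big(P_\lambda(w_k)+m_{w_k}d_k\big). \tag{3}$$

We also have the pointwise identity

$$P_\lambda(v)-P_\lambda(w)=(v-w)\int_0^1m_{w+t(v-w)}\,dt. \tag{4}$$

Together with the invertibility just shown, it gives $\|z-\bar z_\lambda\|_Z\le C_\lambda\|f(z)\|_{Z^*}$ for all $z\in Z$.

**Definition 2.2** (Regular adjoint state). A function $\hat w\in X$ is *regular* if $|\hat w|+|\nabla\hat w|>0$ on $\bar\Omega$. Its *switching set* is $\Gamma:=\{x\in\Omega:\hat w(x)=0\}$.

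The normal derivative of a regular $\hat w$ has no zero on $\partial\Omega$, so $\Gamma$ is a compact null set in $\Omega$. In particular, switching sets that meet the boundary are excluded. Let $P_0(w)$ equal $b$ on $\{w>0\}$ and $a$ on $\{w<0\}$, and put $G_0(w):=w-Sy_d+S^2P_0(w)$. By dominated convergence, $G_\lambda(\hat w)\to G_0(\hat w)$ in $X$ as $\lambda\to0$.

Given a regular $\hat w$, we fix $\kappa,\rho_0>0$ such that

$$|w|+|\nabla w|\ge2\kappa\ \text{ on }\bar\Omega\qquad\text{for all } w\in B:=\{w\in X:\|w-\hat w\|_X\le\rho_0\},$$

and we assume $\lambda\le\min\{1/2,\kappa/(2R)\}$. From now on, $c$ and $C$ denote positive constants that are independent of $\lambda$, of the iteration index and of the step sizes.

The idea of measuring the projection in a dual Sobolev norm appears for $\lambda=0$ in [11]. We need a quantitative form for $\lambda>0$.

**Lemma 2.3** (Uniform estimates for the inactive set). *For $v,w\in B$ the following estimates hold, with $C$ depending only on $\Omega,A,R,\hat w$.*

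(a) $|\int m_w\psi|\le C\|\psi\|_{W^{1,4/3}}$.

(b) $|\{|w-\gamma|\le t\}|\le Ct$ *for $|\gamma|\le\lambda R$ and $t>0$.*

(c) $|\int(m_w-m_v)\psi|\le C\|w-v\|_X\|\psi\|_{H^2}$.

(d) $|\int(m_w-m_v)\psi|\le C\|w-v\|_X^{1/2}\|\psi\|_{H^1}$.

*Proof.* Choose $\Xi\in C^\infty(\mathbb R^n,\mathbb R^n)$ with $\Xi(p)=p/|p|^2$ for $|p|\ge\kappa$, and let $\xi_w:=\Xi(\nabla w)$. The chain rule and $X\subset C^1(\bar\Omega)\cap W^{2,4}$ give

$$\|\xi_w\|_{H^2}\le C,\qquad\|\xi_w-\xi_v\|_{W^{1,4}}\le C\|w-v\|_X .$$

Let $Q$ be the projection onto an interval $[t_1,t_2]\subset[-\kappa,\kappa]$. Then $Q(w)-Q(0)\in H_0^1$ and $\xi_w\cdot\nabla Q(w)=\chi_{\{t_1<w<t_2\}}$ a.e. Hence

$$\int_{\{t_1<w<t_2\}}\psi=-\int_\Omega\big(Q(w)-Q(0)\big)\operatorname{div}(\psi\xi_w),\qquad\psi\in H^1. \tag{5}$$

The right-hand side is bounded in modulus by $C(t_2-t_1)\|\psi\|_{W^{1,4/3}}$. The interval $[\lambda a,\lambda b]$ and density give (a). For $t\le\kappa/4$, the interval $[\gamma-2t,\gamma+2t]$ and $\psi=1$ give (b). For larger $t$, (b) is trivial.

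For $[t_1,t_2]=[\lambda a,\lambda b]$ we have $Q=\lambda P_\lambda$, so (5) implies

$$\int(m_w-m_v)\psi=-\int\big(P_\lambda(w)-P_\lambda(v)\big)\operatorname{div}(\psi\xi_w)-\int\big(P_\lambda(v)-P_\lambda(0)\big)\operatorname{div}\big(\psi(\xi_w-\xi_v)\big).$$

The last integral is bounded by $C\|w-v\|_X\|\psi\|_{H^1}$. Since $B$ is convex, (4) and (a) show

$$\int|P_\lambda(w)-P_\lambda(v)|\,|g|\le C\|w-v\|_X\|g\|_{H^1}.$$

The choice $g=\operatorname{div}(\psi\xi_w)$ proves (c). The choice $g=1$ and the bound $|P_\lambda|\le R$ give $\|P_\lambda(w)-P_\lambda(v)\|_2^2\le C\|w-v\|_X$. Now (d) follows from the Cauchy–Schwarz inequality. ∎

**Lemma 2.4** (Uniform estimates for the Newton direction). *Let $v,w\in B$.*

(a) $\|T_w^{-1}h\|_V\le\|h\|_V$ *and* $\|T_w^{-1}h\|_X\le C\|h\|_X$ *for $h\in X$.*

(b) $\|G_\lambda(v)-G_\lambda(w)\|_X\le C\|v-w\|_X$ *and* $\|G_\lambda(v)-G_\lambda(w)-T_w(v-w)\|_X\le C\|v-w\|_X^{3/2}$.

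(c) $\|d_\lambda(w)\|_X\le C$ *and* $\|d_\lambda(v)-d_\lambda(w)\|_\infty\le C\|v-w\|_X$.

*The constants in (a) and (b) depend only on $\Omega,A,R,\hat w$. Those in (c) also depend on $y_d$.*

*Proof.* (a) The function $p=T_w^{-1}h=h-S^2(m_wp)$ lies in $X$ and satisfies

$$(Ap,A\varphi)+\int m_wp\varphi=(Ah,A\varphi)\qquad\forall\varphi\in V. \tag{6}$$

Taking $\varphi=p$ gives the first estimate. Lemma 2.3 (a) yields $\|m_wp\|_{H^{-1}}\le C\|p\|_V$, which gives the second.

(b) Insert (4) into the definition of $G_\lambda$. Estimate the argument of $S^2$ in $H^{-1}$, using Lemma 2.3 (a) for the first inequality and Lemma 2.3 (d) for the second.

(c) The first bound follows from (a), since $G_\lambda(w)$ is bounded in $X$. Subtract the equations (6) for $d_\lambda(w)$ and $d_\lambda(v)$, and test with $\varphi=d_\lambda(w)-d_\lambda(v)$. This gives

$$\|\varphi\|_V^2\le\|G_\lambda(w)-G_\lambda(v)\|_V\|\varphi\|_V+\Big|\int(m_w-m_v)\,d_\lambda(v)\varphi\Big|\le C\|w-v\|_X\|\varphi\|_V$$

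by (b) and Lemma 2.3 (c). Finally, $V\subset C(\bar\Omega)$. ∎

## 3. Lower bound for the globalization

The lower bound applies when the switching set of the starting point still has to move.

**Assumption 3.1** (Non-stationary switching set). The function $\hat w\in X$ is regular, and $G_0(\hat w)$ is nonzero at some point of $\Gamma$.

Equivalently, the adjoint state $Sy_d-S^2P_0(\hat w)$ of the bang-bang control $P_0(\hat w)$ does not vanish on all of $\Gamma$. For a regular $\hat w$ that changes sign, this holds for all $y_d$ outside a proper closed affine subspace of $H^1$. Nothing is assumed about the solution of (P).

**Lemma 3.2** (Persistent sign of the Newton direction). *Let Assumption 3.1 hold. There are $c_0,\lambda_1>0$ and $\rho\in(0,\rho_0/2]$ with the following property. For every $\lambda\le\lambda_1$ there are a ball $U_\lambda\subset\Omega$ and a sign $\varsigma_\lambda\in\{\pm1\}$ such that all $w$ with $\|w-\hat w\|_X\le2\rho$ satisfy*

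(a) $\varsigma_\lambda d_\lambda(w)\ge c_0$ *on* $U_\lambda$,

(b) $|U_\lambda\cap I_\lambda(w)|\ge c_0\lambda$,

(c) $\|G_\lambda(w)\|_{H^1}\ge c_0$ *and* $\|w-\bar w_\lambda\|_{H^1}\ge c_0$.

*Proof.* (a) Let $\hat d:=d_\lambda(\hat w)$, so that $-G_\lambda(\hat w)=\hat d+S^2(m_{\hat w}\hat d)$. Since $S^2:L^1\to C(\bar\Omega)$ is bounded and $\int m_{\hat w}\le C$, we have

$$\max_\Gamma|G_\lambda(\hat w)|\le\max_\Gamma|\hat d|+C\sup_{I_\lambda(\hat w)}|\hat d| .$$

On $I_\lambda(\hat w)$ we have $|\hat w|\le\lambda R$. By compactness, the distance from the points of this set to $\Gamma\cup\partial\Omega$ tends to zero uniformly as $\lambda\to0$. Moreover, $\hat d$ is bounded in $C^1(\bar\Omega)$ and vanishes on $\partial\Omega$. It follows that

$$0<\max_\Gamma|G_0(\hat w)|\le C\max_\Gamma|\hat d|+o(1).$$

For small $\lambda$ we therefore find $x_\lambda\in\Gamma$ and $\varsigma_\lambda$ with $\varsigma_\lambda\hat d(x_\lambda)\ge3c$.

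Let $\nu:=\nabla\hat w(x_\lambda)/|\nabla\hat w(x_\lambda)|$. By the $C^1$ bound on $\hat d$ and the uniform continuity of $\nabla\hat w$, there is a radius $r<\operatorname{dist}(\Gamma,\partial\Omega)$, independent of $\lambda$, such that

$$\varsigma_\lambda\hat d\ge2c\quad\text{and}\quad\partial_\nu\hat w\ge\kappa\qquad\text{on }U_\lambda:=\{|x-x_\lambda|<r\}.$$

For small $\rho$, Lemma 2.4 (c) gives (a).

(b) We have $\pm\hat w(x_\lambda\pm r\nu/2)\ge\kappa r/2$. If $r'\in(0,r/2)$, $\rho$ and $\lambda_1$ are small, then

$$\pm w(x_\lambda+x'\pm r\nu/2)\ge\kappa r/4>\lambda R\qquad\text{for all }x'\perp\nu,\ |x'|\le r'.$$

The segment joining these two points lies in $U_\lambda$. Along it, $w$ passes from below $\lambda a$ to above $\lambda b$, and $|\nabla w|\le C$. So the segment meets $I_\lambda(w)$ in a set of length at least $\lambda(b-a)/C$. Fubini's theorem gives (b).

(c) By (a) and Lemma 2.4 (a), $\|G_\lambda(w)\|_V\ge\|d_\lambda(w)\|_V\ge c$.

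Next let $\delta:=\|w-\bar w_\lambda\|_V$. The functions $P_\lambda(w)$ and $P_\lambda(\bar w_\lambda)$ agree outside $\{|w|\le\lambda R+C\delta\}$. This set has measure at most $C(\lambda+\delta)$ by Lemma 2.3 (b). Since $G_\lambda(\bar w_\lambda)=0$, we obtain

$$c\le\|G_\lambda(w)-G_\lambda(\bar w_\lambda)\|_V\le\delta+C\|P_\lambda(w)-P_\lambda(\bar w_\lambda)\|_1\le C(\lambda+\delta).$$

So $\delta$ is bounded below for small $\lambda$.

The functions $G_\lambda(w)$, $w$ and $\bar w_\lambda=Sy_d-S^2\bar u_\lambda$ are bounded in $X$. The interpolation inequality $\|g\|_{H^2}^2\le C\|g\|_{H^1}\|g\|_{H^3}$ now gives both claims. ∎

**Theorem 3.3** (Lower bound for all step size rules). *Let Assumption 3.1 hold and let $1<q<\infty$. There are $\rho,\lambda_1,\varepsilon_0,c>0$ with the following property. Let $\lambda\le\lambda_1$, and let $z_0,\dots,z_k$ be generated by Algorithm 2.1 with arbitrary step sizes and $\|w_0-\hat w\|_X\le\rho$. If*

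$$\|f(z_k)\|_{Z^*}\le\varepsilon_0,\qquad\text{or}\qquad\|z_k-\bar z_\lambda\|_Z\le\varepsilon_0,\qquad\text{or}\qquad\sum_{j<k}\alpha_j\ge1,$$

*then $k\ge1$ and*

$$1+\max_{j\le k}\|\Pi(z_j)\|_q\ \ge\ c\,(k\lambda)^{-(1-1/q)} . \tag{7}$$

*For $q=2$ this yields, with another constant $c$,*

$$k\Big(1+\max_{j\le k}\Theta(z_j)\Big)\ge\frac c\lambda. \tag{8}$$

The mechanism is visible in (3). Step $j$ adds to the control a ridge of height about $\alpha_j/\lambda$ on a strip of width about $\lambda$. Inside $U_\lambda$ all these ridges have the same sign, so they cannot cancel. Their total mass is of order one, and a function that is bounded in $L^q$ can carry this mass only if there are of order $1/\lambda$ strips.

*Proof.* Take $\rho$ and $\lambda_1$ from Lemma 3.2. Let $D$ be the bound for $\|d_\lambda(w)\|_X$ in Lemma 2.4 (c), and put $\tau:=\min\{1,\rho/D\}$.

By induction, $\sum_{i<j}\alpha_i<\tau$ implies $\|w_j-\hat w\|_X\le2\rho$. For such $j$, Lemma 3.2 (c) and (2) show that $\|f(z_j)\|_{Z^*}$ and $\|z_j-\bar z_\lambda\|_Z$ exceed a constant $\varepsilon_0>0$. Each of the three hypotheses therefore implies $\sum_{j<k}\alpha_j\ge\tau$. Let $N\in\{1,\dots,k\}$ be minimal with $\sum_{j<N}\alpha_j\ge\tau$. Then Lemma 3.2 applies to $w_0,\dots,w_{N-1}$.

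Put $t:=\prod_{i<N}(1-\alpha_i)$ and $\omega_j:=\alpha_j\prod_{j<i<N}(1-\alpha_i)$. Then $\sum_{j<N}\omega_j=1-t\ge1-e^{-\tau}$, and (3) gives

$$u_N=t\,u_0+\sum_{j<N}\omega_jP_\lambda(w_j)+F,\qquad F:=\sum_{j<N}\omega_jm_{w_j}d_j .$$

Since $|P_\lambda|\le R$, we have

$$\|F\|_q\le\|\Pi(z_N)\|_q+\|\Pi(z_0)\|_q+C.$$

On $U_\lambda$, Lemma 3.2 (a) gives $|F|\ge c_0\sum_{j<N}\omega_jm_{w_j}$. We use $(\sum x_j)^q\ge\sum x_j^q$ for $x_j\ge0$, then Lemma 3.2 (b), and then Hölder's inequality:

$$\|F\|_q^q\ \ge\ c_0^q\sum_{j<N}\omega_j^q\int_{U_\lambda}m_{w_j}^q\ \ge\ c_0^{q+1}\lambda^{1-q}\sum_{j<N}\omega_j^q\ \ge\ c_0^{q+1}(1-e^{-\tau})^q(N\lambda)^{1-q}.$$

As $N\le k$, this proves (7). Finally, $\|\Pi\|_2^2\le2\Theta$ gives (8). ∎

For fixed $z_0$, the value $\Theta(z_0)$ is bounded independently of $\lambda$. In the setting of the theorem, every rule that ensures $\Theta(z_j)\le\Theta(z_0)$ therefore needs at least $c/\lambda$ iterations to reach the tolerance $\varepsilon_0$ or to complete its first full step. By (7), measuring $\Pi$ in another $L^q$ norm with $1<q<\infty$ does not help.

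Reweighting the three blocks of $\Theta$ does not help either if $f_1(z_0)=f_3(z_0)=0$. These two residuals then remain zero, so every weighted merit function is a multiple of $\|\Pi\|_2^2$. This case is also the damped Newton method for the reduced equation $u=P_\lambda(S(y_d-Su))$.

## 4. Upper bounds

A rejected trial step may contain the same kink in many successive iterations. The next lemma limits this effect.

**Lemma 4.1** (Encounters with a kink). *Let $K$ be a finite set of consecutive integers, $\beta\in(0,1)$ and $\gamma\in\mathbb R$. Let real numbers satisfy $v_{k+1}=v_k+\alpha_k\delta_k$ and $0<\alpha_-\le\alpha_k\le\alpha_+$ for $k\in K$. Let $K'$ be the set of $k\in K$ for which $\gamma$ lies in the closed interval with end points $v_k$ and $v_k+\alpha_k\delta_k/\beta$. Then*

$$\sum_{k\in K'}|\delta_k|\le C_\beta\Big(1+\ln\frac{\alpha_+}{\alpha_-}\Big)\Big(\max_{k\in K}|\delta_k|+\sum_{k,k+1\in K}|\delta_{k+1}-\delta_k|\Big).$$

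*Proof.* Split $K$ into consecutive runs, where a run starting at $l$ continues as long as $|\delta_k-\delta_l|\le|\delta_l|/2$. If the next run starts at $l'$, then $|\delta_l|<2|\delta_{l'}-\delta_l|$. The sum of $|\delta_l|$ over all starting indices is therefore at most $\max|\delta_k|+2\sum|\delta_{k+1}-\delta_k|$.

Runs with $\delta_l=0$ contribute nothing. By symmetry, it suffices to consider a run with $\delta_l>0$. Along it, $r_k:=\gamma-v_k$ decreases, and $k\in K'$ means $0\le\beta r_k\le\alpha_k\delta_k$. If $k<k'$ are elements of $K'$ in this run, then

$$0\le r_{k'}\le r_k-\alpha_k\delta_k\le(1-\beta)r_k .$$

Thus all such elements except the last satisfy $\alpha_-\delta_l/2\le r_k\le3\alpha_+\delta_l/(2\beta)$, and these values decrease geometrically. The run consequently contains at most

$$2+\frac{\ln\big(3\alpha_+/(\beta\alpha_-)\big)}{|\ln(1-\beta)|}$$

elements of $K'$. Each contributes at most $3\delta_l/2$. ∎

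**Theorem 4.2** (Upper bounds for three step size rules). *Let $\hat w$ be regular. There is $\eta>0$, depending only on $\Omega,A,R,\hat w$, with the following property. Suppose $\|G_0(\hat w)\|_X\le\eta$, and fix $z_0\in Z$ with $\|w_0-\hat w\|_X\le\eta$. For all sufficiently small $\lambda$, the iterates of Algorithm 2.1 satisfy $w_k\in B$ for any step sizes, and the following assertions hold.*

(a) *If $\alpha_k=1$ for all $k$, then $\|f(z_{k+1})\|_{Z^*}\le C\lambda^{-1}4^{-(3/2)^k}$.*

(b) *If $\alpha_k=\lambda$ for all $k$, then $\|f(z_k)\|_{Z^*}\le Ce^{-\lambda k/4}$.*

(c) *The Armijo rule is well defined, its iterates converge to $\bar z_\lambda$, and*

$$\alpha_k=1\quad\text{and}\quad\|f(z_k)\|_{Z^*}\le\lambda^2\qquad\text{for all }k\ge C\lambda^{-1}\ln^2(1/\lambda).$$

*Here $C$ may depend on the data, on $z_0$, and on $\beta,\sigma$.*

For fixed $\lambda$, the order $3/2$ under a nondegeneracy condition is known from [7]. Part (a) makes the dependence on $\lambda$ explicit.

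*Proof.* Let $g_k:=\|G_\lambda(w_k)\|_X$. By Lemma 2.4 (b), $g_0\le C\eta$ for small $\lambda$. We first show by induction that

$$w_k\in B,\qquad g_{k+1}\le(1-\alpha_k/2)g_k. \tag{9}$$

Suppose that $w_0,\dots,w_k\in B$ and that the inequality holds for the indices below $k$. Then $\sum_{j\le k}\alpha_jg_j\le2(g_0-g_k)+g_k\le2g_0$. Since $\|d_j\|_X\le Cg_j$, we get $\|w_{k+1}-\hat w\|_X\le C\eta\le\rho_0$ for small $\eta$. Lemma 2.4 (a), (b) now give

$$g_{k+1}\le(1-\alpha_k)g_k+C_1\alpha_kg_k^{3/2}. \tag{10}$$

Choosing $\eta$ so small that $C_1g_0^{1/2}\le1/2$ completes the induction. Only the constants of Lemma 2.4 (a), (b) entered the choice of $\eta$.

Define the linearization error

$$e_k(\alpha):=P_\lambda(w_k+\alpha d_k)-P_\lambda(w_k)-\alpha m_{w_k}d_k.$$

Let $E_k(\alpha)$ be the set of $x\in\Omega$ for which $\lambda a$ or $\lambda b$ lies in the closed interval with end points $w_k(x)$ and $w_k(x)+\alpha d_k(x)$. Then

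$$f(z_k+\alpha s_k)=(1-\alpha)f(z_k)-(0,e_k(\alpha),0). \tag{11}$$

The function $P_\lambda$ is piecewise affine with slopes $0$ and $1/\lambda$. Together with Lemma 2.3 (b), this gives

$$|e_k(\alpha)|\le\frac\alpha\lambda|d_k|\chi_{E_k(\alpha)},\qquad|E_k(\alpha)|\le C\alpha g_k. \tag{12}$$

By (4) and Lemma 2.3 (a), $\|e_j(\alpha_j)\|_1\le C\alpha_jg_j$. By Lemma 2.4 (c), $\|d_{j+1}-d_j\|_\infty\le C\alpha_jg_j$. Since (9) implies $\sum_{j\ge l}\alpha_jg_j\le2g_l$, we obtain for every $l$

$$\sup_{j\ge l}\|d_j\|_\infty+\sum_{j\ge l}\|d_{j+1}-d_j\|_\infty+\sum_{j\ge l}\|e_j(\alpha_j)\|_1\le Cg_l. \tag{13}$$

We abbreviate $\Pi_k:=\Pi(z_k)$ and $\phi_k:=\|f(z_k)\|_{Z^*}$.

(a) By (10), the numbers $h_k:=C_1^2g_k$ satisfy $h_{k+1}\le h_k^{3/2}$ and $h_0\le1/4$. By (11) and (12), $\phi_{k+1}\le Cg_k/\lambda$.

(b) We have $|e_j(\lambda)|\le|d_j|\chi_{E_j(2\lambda)}$. Apply Lemma 4.1 at each point $x$, to both kinks, with $\beta=1/2$ and $\alpha_\pm=\lambda$. With (13) and (9) this gives

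$$\sum_{j\ge l}|e_j(\lambda)|\le Cg_l\le Ce^{-\lambda l/2}\qquad\text{on }\Omega.$$

By (11), $\Pi_k=(1-\lambda)^k\Pi_0-\sum_{j<k}(1-\lambda)^{k-1-j}e_j(\lambda)$. Splitting the sum at $l=\lfloor k/2\rfloor$ yields

$$|\Pi_k|\le e^{-\lambda k}|\Pi_0|+Ce^{-\lambda k/4}.$$

The residuals $f_1$ and $f_3$ are multiplied by $1-\lambda$ in each step, so (b) follows.

(c) We have $\phi_0\le C$. By (11), $f_1(z_k)$ is a multiple of $f_1(z_0)$, which lies in $H^1$ and does not depend on $\lambda$. Hence $\|f_1(z_k)\|_{H^1}\le C\|f_1(z_k)\|_{H^{-1}}$, and (2) gives $g_k\le C\phi_k$. If $\phi_k=0$, then $s_k=0$ and the full step is accepted. So assume $\phi_k>0$.

*Rejected steps.* If $\alpha\in(0,1]$ fails the Armijo test, then (11) implies

$$(1-2\sigma)\alpha\phi_k^2<\|e_k(\alpha)\|_2^2+2\int|\Pi_k||e_k(\alpha)|.$$

Using (12) and dividing by $\alpha$, we get

$$(1-2\sigma)\phi_k^2<C\frac{\alpha^2\phi_k^3}{\lambda^2}+\frac2\lambda\int_{E_k(\alpha)}|\Pi_k||d_k|. \tag{14}$$

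With $\theta:=\alpha\phi_k/\lambda^2$, the Cauchy–Schwarz inequality and (12) bound the right-hand side by $C(\theta+\theta^{1/2})\phi_k^2$. Thus $\theta>c_1$ for a constant $c_1\in(0,1]$.

It follows that the line search terminates, that $\alpha_k\ge c\lambda^2$, and that $\alpha_k=1$ whenever $\phi_k\le c_1\lambda^2$. The Armijo test gives $\phi_{k+1}\le(1-\sigma\alpha_k)\phi_k$. Therefore $\phi_k\to0$ and $z_k\to\bar z_\lambda$.

*Halving the residual.* Fix $0<\phi\le\phi_0$ and let $K:=\{k:\phi/2<\phi_k\le\phi\}$. This is a finite set of consecutive integers, which we may assume to be nonempty. We claim that

$$\#K\le C\lambda^{-1}\ln(1/\lambda). \tag{15}$$

Summing $\sigma\alpha_k\phi/2\le\phi_k-\phi_{k+1}$ gives $\sum_{k\in K}\alpha_k\le2/\sigma$. For any fixed $c_2\in(0,1]$, at most $2/(\sigma c_2\lambda)$ indices in $K$ therefore have $\alpha_k\ge c_2\lambda$.

Let $K_0$ be the set of the remaining indices. For $k\in K_0$ the trial step $\alpha_k/\beta$ was rejected. If $c_2$ is small enough, the first term on the right of (14) is at most half the left-hand side. Hence

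$$c\lambda\phi^2\le\int_{E_k(\alpha_k/\beta)}|\Pi_k||d_k|,\qquad k\in K_0. \tag{16}$$

Let $l:=\min K$ and $\Pi^*:=|\Pi_l|+\sum_{j\ge l}|e_j(\alpha_j)|$. By (11), $|\Pi_k|\le\Pi^*$ for $k\in K$. By (13), $\|\Pi^*\|_1\le C\phi$. Lemma 4.1 with $\alpha_-=c\lambda^2$ and $\alpha_+=1$, together with (13), shows

$$\sum_{k\in K}\chi_{E_k(\alpha_k/\beta)}|d_k|\le C\phi\ln(1/\lambda)\qquad\text{on }\Omega.$$

Summing (16) over $K_0$ now gives $c\lambda\phi^2\,\#K_0\le C\phi^2\ln(1/\lambda)$, which proves (15).

At most $C\ln(1/\lambda)$ halvings lead from $\phi_0$ to $c_1\lambda^2$. This proves (c). ∎

**Remark 4.3** (Sharpness). Suppose that both theorems apply to a starting point. Section 5 gives examples.

(a) By Theorem 4.2 (b), a fixed tolerance can be reached in $O(1/\lambda)$ steps with $\Theta$ bounded. So the order in (8) is optimal.

(b) The restriction $q>1$ is needed to force $c/\lambda$ steps. By (11) and (13), the undamped iterates keep $\Pi$ bounded in $L^1$.

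(c) The slow phase occurs under the hypotheses of [4, Th. 3.5]. For each $\lambda$ the Newton matrices are uniformly invertible. For $w_k\in B$ the kink sets are null sets, so dominated convergence gives [4, Assumption 3.1 (a)] with $\bar\varepsilon=0$.

(d) The norm in the merit function is responsible for the slow phase. If $f_1(z_0)=f_3(z_0)=0$, then $g_k=\|S^2\Pi_k\|_X$ is equivalent to $\|\Pi_k\|_{H^{-1}}$. By (10), an Armijo test that measures $\Pi$ in $H^{-1}$ accepts every full step, provided $\eta$ is small enough in terms of $\sigma$. Likewise, Theorem 3.3 gives no iteration bound for the dual merit functions of [7, 10].

## 5. Examples

### 5.1. Starting points near a bang-bang solution

Near a regular solution of the limit problem, Assumption 3.1 fails only if the starting point already determines the optimal control of that problem.

**Corollary 5.1** (Iteration counts near a bang-bang solution). *Suppose that the optimal adjoint state $\bar w$ of (P) with $\lambda=0$ is regular. There is $\eta>0$ such that the following holds for every $z_0\in Z$ with $\|w_0-\bar w\|_X\le\eta$ and $P_0(w_0)\ne P_0(\bar w)$. For every sufficiently small fixed $\varepsilon>0$ and all sufficiently small $\lambda$, the number $N_\lambda$ of Armijo iterations needed to reach $\|f\|_{Z^*}\le\varepsilon$ satisfies*

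$$c\,\lambda^{-1}\le N_\lambda\le C\,\lambda^{-1}\ln^2(1/\lambda),$$

*whereas the undamped method needs $O(\ln\ln(1/\lambda))$ iterations. The constants and thresholds depend on $z_0$.*

*Proof.* The optimality conditions for $\lambda=0$ give $G_0(\bar w)=0$, so Theorem 4.2 applies with $\hat w=\bar w$. In particular, $w_0$ is regular. It remains to verify Assumption 3.1 for $w_0$.

Let $w':=w_0-G_0(w_0)=Sy_d-S^2P_0(w_0)$. Letting $\lambda\to0$ in Lemma 2.4 (b) gives $\|G_0(w_0)\|_X\le C\eta$. So $w_0$ and $w'$ are within $C\eta$ of $\bar w$ in $C^1(\bar\Omega)$. Suppose that Assumption 3.1 fails. Then $w'$ vanishes at every zero of $w_0$ in $\bar\Omega$.

Assume that $w_0(x)>0\ge w'(x)$ at some point $x$. Then $w_0(x)+|\bar w(x)|\le C\eta$, and hence $|\nabla\bar w(x)|\ge\kappa$ for small $\eta$. Let $\nu:=\nabla\bar w(x)/|\nabla\bar w(x)|$. Within a fixed distance of $x$, both $\partial_\nu w_0$ and $\partial_\nu w'$ are at least $\kappa/2$. Moving from $x$ in the direction $-\nu$, we meet a zero $x'$ of $w_0$ within distance $C\eta$, possibly on $\partial\Omega$. There $w'(x')<w'(x)\le0$, a contradiction. The case $w_0(x)<0\le w'(x)$ is symmetric.

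Thus $P_0(w')=P_0(w_0)$ a.e. With $v:=P_0(w')-P_0(\bar w)$ we then have $w'-\bar w=-S^2v$. The monotonicity of $P_0$ gives

$$0\le(v,w'-\bar w)=-\|Sv\|_2^2.$$

So $v=0$, contrary to $P_0(w_0)\ne P_0(\bar w)$. ∎

### 5.2. The starting point zero

The control-constrained experiment in [4] uses $b=0$ and $z_0=0$. This starting point is not regular, but its successor can be.

**Corollary 5.2** (Start at zero). *Let $a<b=0$ and $z_0=0$. Suppose that $\hat w:=Sy_d$ is regular and changes sign, and that $a^2|\Omega|\le(1-2\sigma)\|y_d\|_{H^{-1}}^2$.*

(a) *There are $c,\varepsilon_0>0$ such that, for small $\lambda$, all Armijo iterates with $k\le c/\lambda$ satisfy $\|f(z_k)\|_{Z^*}>\varepsilon_0$.*

(b) *If in addition $|a|$ is small enough in terms of $\Omega,A,y_d$, then any fixed tolerance is reached in $O(\lambda^{-1}\ln^2(1/\lambda))$ Armijo steps and in $O(\ln\ln(1/\lambda))$ undamped steps.*

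*Proof.* Since $m_{w_0}=0$ and $P_\lambda(0)=0$, we have $s_0=(0,0,\hat w)$. Moreover,

$$f(z_0)=(-y_d,0,0),\qquad f(z_0+s_0)=(0,-P_\lambda(\hat w),0).$$

As $|P_\lambda|\le|a|$, the full step is accepted, and $z_1=(0,0,\hat w)$ does not depend on $\lambda$.

By the strong maximum principle, $G_0(\hat w)=aS^2\chi_{\{\hat w<0\}}$ is negative in $\Omega$. So Assumption 3.1 holds, and Theorem 3.3 applied from $z_1$ gives (a). Since $\|G_0(\hat w)\|_X\le C|a|$, Theorem 4.2 with $R=1$ applies from $z_1$ when $|a|$ is small. This gives (b). ∎

An explicit instance in each dimension $n\le3$ is the unit ball with $A=-\Delta$, small $|a|$, and

$$y_d(x)=10n-16(n+2)|x|^2,\qquad Sy_d=(1-|x|^2)(1-4|x|^2).$$

### 5.3. Semilinear elliptic PDE

Finally we replace the state equation by $Ay+y^3=u$. For $c_A=1$ this is the equation of [4, Problem (P2)]. The residual becomes

$$f(z)=\big(y-y_d+Aw+3y^2w,\ \ u-P_\lambda(w),\ \ Ay+y^3-u\big),$$

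and Algorithm 2.1 uses the corresponding Newton matrix. The symbols $G_\lambda$, $T_w$ and $d_\lambda$ keep their meaning from the linear problem.

**Theorem 5.3** (Lower bound for a cubic state equation). *Let Assumption 3.1 hold and let $1<q<\infty$. There are $\rho',\lambda_1,\varepsilon_0,c>0$ such that (7) holds for the semilinear problem whenever $\lambda\le\lambda_1$,*

$$\|y_0\|_{W^{1,4}}+\|w_0-\hat w\|_X\le\rho',$$

*and either $\|f(z_k)\|_{Z^*}\le\varepsilon_0$ or $\sum_{j<k}\alpha_j\ge1$. Corollary 5.2 (a) also holds for the semilinear problem.*

*Proof.* Let $W:=W_0^{1,4}$, and let $\|y\|_W+\|w-\hat w\|_X\le2\rho'$, where $\rho'\le\min\{\rho,1\}$ with $\rho$ from Lemma 3.2. A solution $s\in Z$ of the Newton equation satisfies $A(y+s_y)\in L^2$ and $A(w+s_w)\in H^1$. Hence $(s_y,s_w)\in W\times X$. Eliminating $s_u$ gives

$$\begin{aligned}s_y-S(m_ws_w)+S(3y^2s_y)&=SP_\lambda(w)-y-S(y^3),\\ s_w+Ss_y+S(6yws_y+3y^2s_w)&=Sy_d-w-S(y+3y^2w).\end{aligned}$$

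For $y=0$, the solution of this system with a general right-hand side $(h_1,h_2)\in W\times X$ is

$$s_w=T_w^{-1}(h_2-Sh_1),\qquad s_y=h_1+S(m_ws_w).$$

Lemma 2.3 (a) gives $\|m_ws_w\|_{W^{-1,4}}\le C\|s_w\|_X$. With Lemma 2.4 (a), the solution operator for $y=0$ is therefore bounded on $W\times X$, uniformly in $\lambda$ and $w$. For the right-hand side $(SP_\lambda(w),Sy_d-w)$ it yields $s_w=d_\lambda(w)$.

The terms containing $y$ perturb the operator and the right-hand side by $O(\rho')$, because $W$ is an algebra containing $X$ and $S:W\to X$ is bounded. For small $\rho'$, a Neumann series shows that the Newton direction is unique and that

$$\|s_y\|_W+\|s_w\|_X\le C,\qquad\|s_w-d_\lambda(w)\|_X\le C\rho'.$$

After reducing $\rho'$, Lemma 3.2 (a) gives $\varsigma_\lambda s_w\ge c_0/2$ on $U_\lambda$. In place of (2) we have

$$G_\lambda(w)=Sf_1-S^2(\Pi+f_3)-3S(y^2w)+S^2(y^3).$$

So Lemma 3.2 (c) gives $\|f(z)\|_{Z^*}>\varepsilon_0$ for some $\varepsilon_0>0$ if $\rho'$ is small.

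The bound on the direction yields $\tau\in(0,1]$ such that $(y_j,w_j)$ stays in the above neighbourhood as long as $\sum_{i<j}\alpha_i<\tau$. The recursion (3) holds with $d_j$ replaced by the $w$-component of $s_j$. The estimate of $F$ in the proof of Theorem 3.3 thus applies with $c_0/2$ in place of $c_0$, which proves (7).

Under the hypotheses of Corollary 5.2, the direction $s_0$ and the residuals at $0$ and $(0,0,\hat w)$ are the same as for the linear problem. The last assertion follows by applying (7) from $z_1$. ∎

The experiment in [4] itself is discretized, is posed on a square, and has a damped first step. It therefore lies outside the hypotheses of Theorem 5.3.
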